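# Higher Moment Stabilization of Single-Input Stochastic Continuous-time Linear Systems: The Price of LTI Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns $p$th moment stabilization, $p\ge2$, of a controllable single-input continuous-time linear plant with all poles in the open right-half plane. The state is measured exactly, and the input gain carries multiplicative white noise. For $p=2$, the least signal-to-noise ratio (SNR) is known to be twice the sum of the poles, and a static linear gain is optimal. We determine, up to a factor of six, how much linear time-invariant (LTI) design can lose for higher moments. The supremum over plants of the ratio between the SNR needed by LTI controllers of any order and the SNR needed by general causal controllers lies between $(p-1)/6$ and $p-1$. It exceeds $5/3$ for $p=4$. The lower bounds come from an explicit family of plants of growing order. For each fixed $p$, nonlinear sampled-data state feedback stabilizes this family with asymptotically no more SNR than mean square stability requires. For plants with real poles, of any order, we prove that every causal controller needs at least $(p-1)/6$ times the mean square limit. For those plants the $\mathcal H_2$ optimal gain is therefore within a factor of six of optimal for every $p\ge 2$.

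## I. Introduction

Linear systems with multiplicative noise have been studied since the work of Wonham [2] and of Willems and Willems [3]. They also serve as models for control over unreliable channels [4]. Most of this literature uses mean square stability, for which the covariance equation is closed and linear state feedback is optimal. Multiplicative noise, however, produces heavy tails, and the verdict on stability depends on the statistic that is examined [5]. In this note, we ask what is needed to stabilize a higher moment, and whether LTI controllers remain adequate.

In [1], Pushpak, Diwadkar and Vaidya develop an LTI framework for continuous-time plants with white noise in the channel gains. For a single-input plant with state feedback, they show that mean square stabilization is possible exactly when the SNR exceeds $2h$, where $h$ is the sum of the unstable poles. The discrete-time counterpart is in [4], and the same quantity governs additive noise channels [6]. Later work has treated general input-output analysis [7], optimal decay rates [8] and sampled measurements [9], all in the mean square sense.

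The closest result on other moments is due to Ranade and Sahai [10]. They find the threshold for every moment for scalar discrete-time plants, and linear feedback attains it. In [11], nonlinear control is shown to beat linear control when the multiplicative noise corrupts the observation. For deterministic bounded uncertainty, nonlinear state feedback can beat linear state feedback [12], [13]. We know of no earlier result that quantifies the loss of LTI control for white actuation noise and exact state measurement.

Our contributions concern controllable single-input plants with all poles unstable, and moments $p\ge2$. Let $s_p$ be the least SNR over all causal controllers, and $s_p^L$ the least SNR over LTI controllers. A standard computation gives $2h\le s_p\le s_p^L\le 2h(p-1)$. We prove the following.

- If the poles are real, then $s_p\ge 2h(p-1)/6$, whatever the plant order (Theorem 12).
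- Along any sequence of plants whose largest pole modulus is $o(h)$, the same bound holds asymptotically for $s_p^L$ (Theorem 13).
- If the noise-free plant can be steered from its input vector to the origin by an input of small peak and moderate energy, then $s_p$ is close to $2h$ (Theorem 15).
- An explicit family has both of the last two properties. Hence $(p-1)/6\le\sup s_p^L/s_p\le p-1$ (Theorem 17).

Several tools are borrowed. The contour integral in Section IV adapts Newman's construction for Müntz polynomials [14]. The interpolation description of closed loops is the usual one from $\mathcal H_2$ theory [6]. The use of an $L^2$ norm together with an $L^p$ norm in Section V follows the idea behind Rosenthal's inequality [15]. The example uses the Rudin–Shapiro signs [16].

## II. Preliminaries and Definitions

Consider the Itô system of [1, Section IV-A],
$$dx=Ax\,dt+Bu\,(\mu\,dt+\sigma\,dW),\qquad x\in\mathbb R^n,\quad u\in\mathbb R. \tag{1}$$
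Here $W$ is a standard Wiener process on a fixed filtered probability space, $\mu\ne0$ and $\sigma>0$. The SNR is $s=\mu^2/\sigma^2$. We rescale $u$ so that $\mu=1$ and $s=\sigma^{-2}$.

**Assumption 1.** The pair $(A,B)$ is controllable, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$, called the poles, have positive real parts.

Every plant in this note satisfies Assumption 1.

**Notation 2.** Throughout, $p\ge2$ and $h=\operatorname{tr}A$. For functions on $[0,\infty)$, we write $\|f\|_q$ for the $L^q$ norm, $\langle f,g\rangle$ for the $L^2$ inner product and $\hat f$ for the Laplace transform. For random variables, $\|X\|_{L^p}=(E|X|^p)^{1/p}$. We use the Burkholder–Davis–Gundy (BDG) inequality, including its Hilbert space form, and the stochastic Fubini theorem [17].

**Definition 3** [$p$th Moment Stabilizable]. A control is *admissible* if it is progressively measurable and $E\int_0^t|u|^p<\infty$ for every $t$. System (1) is $p$th moment stabilizable if there are $\beta_1,\beta_2>0$ such that, for each $x(0)\in\mathbb R^n$, some admissible control gives
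$$E|x(t)|^p\le\beta_1e^{-\beta_2t}|x(0)|^p,\qquad t\ge0. \tag{2}$$

**Definition 4** [Thresholds]. The threshold $s_p$ is the infimum of the SNRs at which (1) is $p$th moment stabilizable. The threshold $s_p^L$ is the infimum of the SNRs at which some controller
$$\dot x_K=A_Kx_K+B_Kx,\qquad u=C_Kx_K+D_Kx, \tag{3}$$
of any finite order, makes the joint state $(x,x_K)$ satisfy (2) for all initial conditions.

The class (3) contains static state feedback and dynamic output feedback. Rescaling time multiplies the poles and the SNR by the same factor, so we may normalize $h$.

By Assumption 1, the equation $AX+XA^\top=BB^\top$ has a solution $X>0$. We use the coordinates in which $X=I$. Then
$$A+A^\top=BB^\top,\qquad |B|^2=2h,\qquad \int_0^\infty e^{-At}BB^\top e^{-A^\top t}dt=I. \tag{4}$$
The $\mathcal H_2$ optimal feedback of [1] becomes $u=-B^\top x$, with closed-loop matrix $A_c=A-BB^\top=-A^\top$. The next lemma is a routine Lyapunov computation.

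**Lemma 5.** We have $2h\le s_p\le s_p^L\le2h(p-1)$. The feedback $u=-B^\top x$ gives (2) whenever $s>2h(p-1)$.

**Proof.** If $s\le2h$, then every admissible control satisfies
$$\tfrac{d}{dt}E|x|^2=E\big[(B^\top x)^2+2uB^\top x+\tfrac{2h}{s}u^2\big]\ge0,$$
so (2) fails.

Now let $s>2h(p-1)$ and $u=-B^\top x$. Let $P_1>0$ solve $A_c^\top P_1+P_1A_c=-I$. Put $P=I+\zeta P_1$, with $\zeta>0$ so small that $(p-1)\sigma^2B^\top PB\le1$. For $V=x^\top Px$, the Cauchy–Schwarz inequality bounds the drift of $V^{p/2}$ by
$$\tfrac p2V^{p/2-1}\big[-u^2-\zeta|x|^2+(p-1)\sigma^2u^2B^\top PB\big]\le-\tfrac p2\zeta V^{p/2-1}|x|^2 .$$
This gives (2). ∎

The following lemma shows that the controls in Definition 3 can be replaced by memoryless sampled-data state feedback.

**Lemma 6.** Suppose that, for each $x(0)$, some admissible control gives $E|x(t)|^p\to0$. Then there are $\tau>0$ and a continuous map $\kappa:\mathbb R^n\to\mathbb R$, homogeneous of degree one, such that the feedback $u(t)=\kappa(x(i\tau))$, $i\tau\le t<(i+1)\tau$, gives (2).

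**Proof.** Superpose the controls for a basis of initial states. This gives a time $t_0$ and a control, linear in $x(0)$, with $E|x(t_0)|^p\le\frac14|x(0)|^p$. Adapted step processes on uniform grids are dense among admissible controls on $[0,t_0]$, and $x(t_0)\in L^p$ depends continuously on the control. We may therefore take the control to be constant on intervals of length $\tau=t_0/N$, with $\frac12$ in place of $\frac14$.

For step controls, the samples satisfy $x_{i+1}=e^{A\tau}x_i+u_iG_i$. The $G_i$ are copies of a Gaussian vector $G$, each independent of the past. Define $V_0=0$ and
$$V_{j+1}(x)=\min_u\big\{|x|^p+|u|^p+EV_j(e^{A\tau}x+uG)\big\}.$$
These functions are convex, even, homogeneous of degree $p$, and increasing in $j$. Let $\bar V_j=\max_{|x|=1}V_j(x)$. The step control above shows that $\bar V_{j+N}\le C_0+\frac12\bar V_j$ for a constant $C_0$. Hence $\bar V_j\le2C_0$.

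The limit $V$ is convex and finite, so the convergence is uniform on the unit sphere. Thus $V$ is a fixed point of the recursion, and $|x|^p\le V(x)\le2C_0|x|^p$. The minimizer $\kappa(x)$ is unique by strict convexity, so it is continuous and homogeneous. With $u_i=\kappa(x_i)$, we obtain $EV(x_{i+1})\le(1-\frac1{2C_0})EV(x_i)$. Between samples, $E|x(t)|^p$ is at most a constant times $E|x_i|^p$. ∎

Let $\mathcal E$ be the space of functions $f(t)=z^\top e^{-At}B$, $z\in\mathbb R^n$. By controllability, $f$ determines $z$. Hence $\mathcal E$ consists of all real combinations of the functions $t^ie^{-\lambda t}$, where $\lambda$ is a pole and $i$ is less than its multiplicity.

**Definition 7** [Steering Function]. A real $v\in L^2[0,\infty)$ is a steering function if $\int_0^\infty e^{-At}Bv(t)\,dt=B$. Equivalently, $\langle f,v\rangle=f(0)$ for every $f\in\mathcal E$.

The input $-v$ then takes the noise-free plant from $B$ to the origin. By (4), the function $T_0(t)=B^\top e^{A_ct}B$ is a steering function, belongs to $\mathcal E$, and has $\|T_0\|_2^2=2h$. The matrix determinant lemma gives
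$$\hat T_0=1-\Theta,\qquad \Theta(z)=\prod_{j=1}^n\frac{z-\lambda_j}{z+\bar\lambda_j}. \tag{5}$$

## III. $p$th Moment Stability Analysis

Our lower bounds come from finding a scalar output that behaves almost like a first order plant with pole $c$.

**Definition 8** [Test Function]. Let $c>0$ and $0\le\epsilon<\frac12$. A $(c,\epsilon)$-test function is a real finite combination $k$ of functions $t^ie^{-\lambda t}$, $\operatorname{Re}\lambda>0$, such that $k(0)>0$ and $r=k'+ck$ satisfies
$$\|r\|_1+c^{-1}\|r'\|_1\le\epsilon\,k(0).$$

In particular, $e^{-ct}$ is a $(c,0)$-test function.

**Lemma 9.** Let $k$ be a $(c,\epsilon)$-test function, and let $\mathcal K$ be the span of $k$ and its derivatives. Let $u$ be admissible and $g$ a linear functional on $\mathcal K$. Suppose that processes $x_t[f]$, linear in $f\in\mathcal K$, satisfy
$$dx_t[f]=\big(f(0)u-x_t[f']\big)dt+\sigma g(f)\,u\,dW. \tag{6}$$
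Suppose also that their initial values are deterministic, that $x_0[k]\neq0$, and that they decay exponentially in $L^p$. Then
$$s\,k(0)^2\ge2(1-2\epsilon)(p-1)\,c\,g(k)^2. \tag{7}$$

**Proof.** We may assume $k(0)=1$ and $g(k)\ne0$. Put $X_t=x_t[k]$ and $\eta_t=x_t[r]$, so that
$$dX=(cX-\eta+u)\,dt+\sigma g(k)u\,dW.$$
Let $I_X=\int_0^\infty\|X_t\|_{L^p}dt$ and $I_\eta=\int_0^\infty\|\eta_t\|_{L^p}dt$. Both are finite, and $I_X>0$. We compare them in two ways.

First, put $\nu=s/(2(p-1)g(k)^2)$. Completing the square in $u$ gives
$$Xu+\tfrac12(p-1)\sigma^2g(k)^2u^2\ge-\nu X^2.$$
Itô's formula and Hölder's inequality then yield
$$\tfrac{d}{dt}E|X|^p\ge p(c-\nu)\|X\|_{L^p}^p-p\|X\|_{L^p}^{p-1}\|\eta\|_{L^p}.$$
The stochastic integral is a martingale, by admissibility and BDG. Integrate the derivative of $(E|X|^p+\zeta)^{1/p}$ over $[0,\infty)$ and let $\zeta\downarrow0$. We obtain
$$-|X_0|\ge(c-\nu)I_X-I_\eta. \tag{8}$$

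Second, $\mathcal K$ is finite dimensional and closed under differentiation, so it is closed under shifts. For fixed $t$, define
$$Y_\tau=x_{t+\tau}[r(\cdot+\tau)]-r(\tau)X_{t+\tau}.$$
By (6), the first term has drift $r(\tau)u(t+\tau)$. The control therefore cancels from the drift of $Y$, which equals $r(\tau)\eta_{t+\tau}-(r'+cr)(\tau)X_{t+\tau}$. Since $Y_\tau\to0$ in $L^p$,
$$\eta_t=r(0)X_t+E\Big[\int_0^\infty\big((r'+cr)(\tau)X_{t+\tau}-r(\tau)\eta_{t+\tau}\big)d\tau\,\Big|\,\mathcal F_t\Big].$$
Take $L^p$ norms, integrate in $t$, and use $|r(0)|\le\|r'\|_1$. This gives
$$I_\eta\le\frac{2\|r'\|_1+c\|r\|_1}{1-\|r\|_1}\,I_X\le2\epsilon c\,I_X,$$
where the last step uses Definition 8 and $2\epsilon\le1$. Together with (8), this gives $\nu\ge(1-2\epsilon)c$, which is (7). ∎

For an arbitrary controller, the test function must belong to $\mathcal E$. For an LTI controller, every test function can be used.

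**Lemma 10.**

(a) If $\mathcal E$ contains a $(c,\epsilon)$-test function, then $s_p\ge2(1-2\epsilon)(p-1)c$.

(b) Suppose that a controller (3) stabilizes the $p$th moment at SNR $s$. Then there is a steering function $T$ such that every $(c,\epsilon)$-test function $k$ satisfies
$$s\,k(0)^2\ge2(1-2\epsilon)(p-1)\,c\,\langle k,T\rangle^2. \tag{9}$$
Moreover, there is a function $Q$, analytic for $\operatorname{Re}z>0$, with
$$1-\hat T=\Theta\,(1-Q),\qquad |Q(z)|^2\le\frac{s-2h}{2\operatorname{Re}z}. \tag{10}$$

**Proof.** (a) For $f(t)=z^\top e^{-At}B$, put $x_t[f]=z^\top x(t)$. Then (1) gives (6) with $g(f)=f(0)$. Choose $x(0)$ with $x_0[k]\ne0$ and apply Lemma 9.

(b) With $\xi=(x,x_K)$ and $\mathcal B=(B,0)$, the closed loop has the form
$$d\xi=\mathcal A\xi\,dt+\sigma\mathcal Bu\,dW,\qquad u=\mathcal C\xi.$$
The mean of $\xi$ decays, so $\mathcal A$ is Hurwitz. Take $\xi(0)=\mathcal B$ and put $T(t)=-\mathcal Ce^{\mathcal At}\mathcal B$. The mean of $x$ starts at $B$, is driven by $-T$, and tends to zero. Hence $T$ is a steering function.

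Define
$$x_t[f]=-\int_0^\infty f(\tau)\,\mathcal Ce^{\mathcal A\tau}\xi(t)\,d\tau .$$
Integration by parts gives (6) with $g(f)=\langle f,T\rangle$. Also $x_0[k]=\langle k,T\rangle$. If this number is zero, (9) is trivial. Otherwise (9) follows from Lemma 9.

Next, $u(t)=-T(t)-\sigma\int_0^tT(t-\tau)u(\tau)\,dW(\tau)$. The Itô isometry gives
$$E\|u\|_2^2=\|T\|_2^2\big(1+\sigma^2E\|u\|_2^2\big).$$
The left side is finite, so $\|T\|_2^2<s$. This is the small gain condition of [1].

Finally, $T-T_0$ is orthogonal to $\mathcal E$. Hence $\|T-T_0\|_2^2\le s-2h$, and $\hat T-\hat T_0$ vanishes at the poles, with multiplicity. Dividing by the Blaschke product $\Theta$ gives $\hat T-\hat T_0=\Theta Q$, where $Q$ is the Laplace transform of a function of $L^2$ norm $\|T-T_0\|_2$. Now (5) and the Cauchy–Schwarz inequality give (10). ∎

## IV. Fundamental Limitations

In this section we normalize $h=1$. Let $\Gamma$ be the circle $|z-1|=1$, oriented counterclockwise. We have $|z|^2=2\operatorname{Re}z$ on $\Gamma$, and $|z|^2\le2\operatorname{Re}z$ inside it.

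### A. Real poles and arbitrary controllers

We first construct a test function from many slow real exponentials.

**Lemma 11.** Let $c=\frac15$. Let $\tilde\lambda_1,\dots,\tilde\lambda_n\in(0,c)$ have sum $1$, and let $\tilde\Theta$ be their product (5). Define
$$F(z)=\frac{z^2\,\tilde\Theta(c)}{c^2\,\tilde\Theta(z)},\qquad k(t)=e^{-ct}-\frac1{2\pi\mathrm i}\oint_\Gamma\frac{F(z)e^{-zt}}{z-c}\,dz. \tag{11}$$
Then $k$ belongs to the space $\mathcal E$ of these poles. It is a $(c,0.081)$-test function, and $k(0)>0.93$. Moreover, $|\tilde\Theta|\ge\frac13$ on $\Gamma$.

**Proof.** Since $F(c)=1$, the residue at $c$ cancels $e^{-ct}$. The other residues, at the $\tilde\lambda_j$, are real and belong to $\mathcal E$.

For $z\in\Gamma$, $y=\operatorname{Re}z\in[0,2]$ and $\lambda\in(0,1)$,
$$\Big|\frac{z-\lambda}{z+\lambda}\Big|^2=\frac{2y(1-\lambda)+\lambda^2}{2y(1+\lambda)+\lambda^2}\ge\Big(\frac{1-\lambda/2}{1+\lambda/2}\Big)^2,$$
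because the middle expression decreases in $y$. The function $\phi(a)=\frac{1-a}{1+a}$ satisfies $\phi(a)\phi(b)\ge\phi(a+b)$ for $a,b\ge0$ with $a+b\le1$. Hence $|\tilde\Theta|\ge\phi(\frac12)=\frac13$ on $\Gamma$.

Also, $\phi(a)\le e^{-2a}$ on $[0,1]$, so $\tilde\Theta(c)=\prod_j\phi(\tilde\lambda_j/c)\le e^{-10}$. Therefore
$$|F(z)|\le M|z|^2\ \text{ on }\Gamma,\qquad M=75e^{-10}<0.00341 .$$

From (11), we have
$$r(t)=k'(t)+ck(t)=\frac1{2\pi\mathrm i}\oint_\Gamma F(z)e^{-zt}dz.$$
On $\Gamma\setminus\{0\}$, we have $\int_0^\infty|e^{-zt}|dt=2/|z|^2$, $|z|\le2$ and $|z-c|\ge c$. It follows that
$$\|r\|_1\le2M,\qquad\|r'\|_1\le4M,\qquad|k(0)-1|\le20M.$$
Thus $k(0)>0.93$, and $\|r\|_1+c^{-1}\|r'\|_1\le22M<0.081\,(1-20M)$. ∎

The next theorem determines $s_p$, up to an absolute constant, for all plants with real poles.

**Theorem 12.** Under Assumption 1, suppose that all poles are real. Then, for every order $n$ and every $p\ge2$,
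$$\tfrac16\,2h(p-1)\le s_p\le s_p^L\le2h(p-1).$$

**Proof.** The upper bounds are in Lemma 5. If some pole $\lambda$ is at least $\frac15$, apply Lemma 10(a) to $e^{-\lambda t}$. This gives $s_p\ge\frac25(p-1)$. Otherwise, apply it to the function of Lemma 11. This gives $s_p\ge\frac25(1-0.162)(p-1)>\frac13(p-1)$. ∎

### B. Complex poles and LTI controllers

For LTI controllers, the bound persists when the poles are complex but small compared with their sum.

**Theorem 13.** Fix $p\ge2$. Consider a sequence of plants that satisfy Assumption 1 and $\max_j|\lambda_j|/h\to0$. Then $\rho_*=\liminf s_p^L/(2h)$ satisfies
$$\rho_*\ge\frac{p-1}6\qquad\text{and}\qquad\sqrt{\frac{\rho_*}{p-1}}+e^{-2}\sqrt{\rho_*-1}\ \ge\ 1-e^{-2}. \tag{12}$$
In particular, $\rho_*>\frac54$ for $p=3$, and $\rho_*>\frac53$ for $p=4$.

**Proof.** By Lemma 5, $1\le\rho_*\le p-1$. Along a subsequence, choose stabilizing LTI controllers at SNRs $s\to2\rho_*$. Let $T$ and $Q$ be given by Lemma 10(b).

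Put $\tilde\lambda_j=\operatorname{Re}\lambda_j$. These numbers sum to $1$ and are eventually less than $c=\frac15$. Let $\tilde\Theta$, $F$ and $k$ be as in Lemma 11. For each fixed $z$ with $\operatorname{Re}z>0$,
$$\Theta(z)=\prod_j\Big(1-\frac{2\operatorname{Re}\lambda_j}{z+\bar\lambda_j}\Big)\to e^{-2/z},\qquad\text{and likewise}\quad\tilde\Theta(z)\to e^{-2/z}. \tag{13}$$

We claim that $k(0)-\langle k,T\rangle\to0$. Write $U=1-Q$. By (10), $|zQ(z)|\le\sqrt s$ on and inside $\Gamma$, apart from $z=0$. Hence $z^2U(z)$ extends continuously to the closed disc, and it is bounded uniformly along the sequence. Equations (10) and (11) give
$$k(0)-\langle k,T\rangle=\Theta(c)U(c)-\frac1{2\pi\mathrm i}\oint_\Gamma\frac{F(z)\Theta(z)U(z)}{z-c}\,dz.$$
Fubini's theorem applies here because $\int_0^\infty|e^{-zt}T(t)|dt\le\|T\|_2/|z|$ on $\Gamma$. Expressing $U(c)$ by Cauchy's formula for $z^2U(z)$, we obtain
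$$k(0)-\langle k,T\rangle=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{z^2U(z)}{c^2(z-c)}\Big[\Theta(c)-\tilde\Theta(c)\frac{\Theta(z)}{\tilde\Theta(z)}\Big]dz.$$
The bracket has modulus at most $4$. By (13), it tends to zero at every $z\in\Gamma\setminus\{0\}$. Dominated convergence proves the claim.

Since $k(0)>0.93$, inequality (9) now gives $2\rho_*\ge\frac25(1-0.162)(p-1)$. This implies the first bound in (12).

For the second bound, apply (9) to $e^{-t}$ and use (10):
$$\sqrt{\frac{s}{2(p-1)}}\ge|\hat T(1)|\ge1-\Theta(1)-|\Theta(1)|\sqrt{\frac{s-2}2}.$$
Passing to the limit with (13) gives the result.

The left side of the second inequality in (12) increases with $\rho_*$. It is less than $0.86$ at $(p,\rho_*)=(3,\frac54)$ and at $(4,\frac53)$, while $1-e^{-2}>0.86$. ∎

## V. $p$th Moment Controller Synthesis

An LTI controller answers every noise increment with the same steering function. We instead separate the control according to the number of passes it has made around the loop. On most passes we use $T_0$, which has the least energy. Occasionally we use a steering function of small peak, which flattens the control signal.

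In this section, $2h=1$, $\sigma<1$ and $p\ge4$. For a progressively measurable process $u$ and a function $g\in L^2\cap L^p$, define
$$N_2(u)=\big(E\|u\|_2^p\big)^{1/p},\qquad N_p(u)=\big(E\|u\|_p^p\big)^{1/p},$$
$$(\mathcal S_gu)(t)=-\sigma\int_0^tg(t-\tau)u(\tau)\,dW(\tau).$$
We always take a progressively measurable version of $\mathcal S_gu$. The constants in the next lemma do not depend on the plant.

**Lemma 14.** Let $N_2(u)$ and $N_p(u)$ be finite. There is $C\ge2$, depending only on $p$, such that
$$N_2(\mathcal S_gu)\le C\|g\|_2N_2(u),\qquad N_p(\mathcal S_gu)\le C\min\big\{\|g\|_2N_p(u),\ \|g\|_pN_2(u)\big\}. \tag{14}$$
For every $\sigma_1\in(\sigma,1)$, there is $C'$, depending only on $p$, $\sigma$ and $\sigma_1$, such that
$$N_2(\mathcal S_{T_0}u)\le\sigma_1N_2(u)+C'N_p(u). \tag{15}$$

**Proof.** Extend $g$ by zero to negative times. As an element of $L^2[0,\infty)$, the process $\mathcal S_gu$ is the stochastic integral $-\sigma\int_0^\infty g(\cdot-\tau)u(\tau)dW(\tau)$. The Hilbert space BDG inequality gives the first bound in (14).

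The scalar BDG inequality, applied at each $t$, gives
$$N_p(\mathcal S_gu)^p\le C^pE\|g^2*u^2\|_{p/2}^{p/2}.$$
By Young's convolution inequality, $\|g^2*u^2\|_{p/2}$ is at most $\|g\|_2^2\|u\|_p^2$ and at most $\|g\|_p^2\|u\|_2^2$. This proves (14).

For (15), write $w=\mathcal S_{T_0}u=-B^\top y$, where $dy=A_cy\,dt+\sigma Bu\,dW$ and $y(0)=0$. By (4),
$$d|y|^2=(\sigma^2u^2-w^2)\,dt-2\sigma uw\,dW.$$
Since $|y|^2\ge0$, we have $\|w\|_2^2\le\sigma^2\|u\|_2^2+2\sup_t|\int_0^tuw\,dW|$. Taking $L^{p/2}$ norms and using BDG gives
$$N_2(w)^2\le\sigma^2N_2(u)^2+C_1\big\|\,\|uw\|_2\,\big\|_{L^{p/2}},$$
where $C_1$ depends only on $p$.

Let $\theta=p/(2p-4)\in(\frac12,1]$, so that $\frac14=\frac{1-\theta}2+\frac\theta p$. Then
$$\|uw\|_2\le\|u\|_4\|w\|_4\le(\|u\|_2\|w\|_2)^{1-\theta}(\|u\|_p\|w\|_p)^\theta.$$
Hölder's inequality, (14) and $\|T_0\|_2=1$ now give
$$N_2(w)^2\le\sigma^2N_2(u)^2+C_1C\,N_2(u)^{2-2\theta}N_p(u)^{2\theta}.$$
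By the weighted arithmetic–geometric mean inequality, the last term is at most $(\sigma_1^2-\sigma^2)N_2(u)^2+C'^2N_p(u)^2$ for a suitable $C'$. This proves (15). ∎

The following theorem gives a deterministic condition under which a higher moment costs almost nothing. We state it without the normalizations of this section.

**Theorem 15.** For every $p\ge2$ and $\rho>1$, there are $\gamma>0$ and $\delta_0\in(0,1)$ with the following property. Suppose that a plant satisfies Assumption 1 and has a steering function $v$ with
$$\|v\|_\infty\le2h\,\delta,\qquad\|v\|_2^2\le2h\,\delta^{-\gamma} \tag{16}$$
for some $\delta\in(0,\delta_0]$. Then it is $p$th moment stabilizable at SNR $2h\rho$, by a feedback of the form in Lemma 6.

**Proof.** It suffices to treat $p\ge4$. Rescaling time so that $2h=1$ replaces $v(t)$ by $v(t/2h)/(2h)$ and preserves (16). Then $\sigma^2=1/\rho<1$. Fix $\sigma_1\in(\sigma,1)$, take $C$ and $C'$ from Lemma 14, and set
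$$\gamma=\min\Big\{\frac14,\ \frac{\log(1/\sigma_1)}{4\log C}\Big\},\qquad L=\Big\lfloor\frac{\log(1/\delta)}{4\log C}\Big\rfloor .$$
Then $C^L\le\delta^{-1/4}$ and $\sigma_1^L\le\delta^\gamma/\sigma_1$.

*Contraction.* By (16) and $p\ge4$, we have $\|v\|_p\le\|v\|_2^{2/p}\|v\|_\infty^{1-2/p}\le\delta^{(1-\gamma)/2}$. For $w=\mathcal S_vu$, the bounds (14) give
$$N_2(w)\le C\delta^{-\gamma/2}N_2(u),\qquad N_p(w)\le C\delta^{(1-\gamma)/2}N_2(u).$$
Each application of $\mathcal S_{T_0}$ multiplies $N_p$ by at most $C$. Iterating (15) and using $\sum_{i<L}C^i\le C^L$, we obtain
$$N_2(\mathcal S_{T_0}^L\mathcal S_vu)\le\sigma_1^LN_2(w)+C'C^LN_p(w)\le C(\sigma_1^{-1}+C')\,\delta^{\gamma/2}N_2(u). \tag{17}$$
Choose $\delta_0$ so that the last factor is at most $\frac12$ for all $\delta\le\delta_0$.

*The control.* Put $u_0(t)=-B^\top e^{A_ct}x(0)$ and $u_{j+1}=\mathcal S_{g_j}u_j$. Here $g_j=v$ when $L+1$ divides $j$, and $g_j=T_0$ otherwise. By (17) and (14), both $\sum_jN_2(u_j)$ and $\sum_jN_p(u_j)$ are finite. Hence $u=\sum_ju_j$ is admissible, and $N_2(u)<\infty$.

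*The state.* By (4), $\int_0^\infty e^{-At}Bu_0\,dt=-x(0)$. Each $g_j$ is a steering function, so the stochastic Fubini theorem gives
$$\int_0^\infty e^{-At}Bu_{j+1}\,dt=-\sigma\int_0^\infty e^{-At}Bu_j\,dW.$$
Summing over $j$ gives $x(0)+\int_0^\infty e^{-At}Bu\,(dt+\sigma\,dW)=0$. By variation of constants,
$$x(t)=-\int_t^\infty e^{-A(\tau-t)}Bu(\tau)\,\big(d\tau+\sigma\,dW(\tau)\big).$$
Since $-A$ is Hurwitz, the Cauchy–Schwarz and BDG inequalities bound $E|x(t)|^p$ by a constant times $E(\int_t^\infty u^2)^{p/2}$. This tends to zero because $N_2(u)<\infty$. Lemma 6 completes the proof. ∎

## VI. Example

We now construct plants to which Theorems 13 and 15 both apply. Let $m\ge4$ be a power of two. For $1\le j\le m$, let $\chi_j=+1$ if the block $11$ occurs an even number of times in the binary expansion of $j-1$, counting overlaps. Let $\chi_j=-1$ otherwise. These are the Rudin–Shapiro signs, which satisfy [16]
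$$\Big|\sum_{j=1}^m\chi_je^{\mathrm ijt}\Big|\le\sqrt{2m}\qquad\text{for all real }t. \tag{18}$$
Let $\mathbb P_m$ be a real controllable single-input plant with the simple poles
$$\alpha\pm\mathrm ij,\qquad 1\le j\le m,\quad\chi_j=+1,\qquad\text{where }\alpha=\log\log m. \tag{19}$$

**Theorem 16.** For each fixed $p\ge2$, the plants $\mathbb P_m$ satisfy
$$\lim_{m\to\infty}\frac{s_p}{2h}=1,\qquad\liminf_{m\to\infty}\frac{s_p^L}{2h}\ge\frac{p-1}6 .$$
The lower limit exceeds $\frac54$ for $p=3$, and $\frac53$ for $p=4$.

**Proof.** Taking $t=0$ in (18) shows that the plant order is $n=m+O(\sqrt m)$. Thus $h=\alpha n$ and $\max_j|\lambda_j|/h=O(1/\alpha)\to0$. Theorem 13 gives the statements about $s_p^L$.

Define
$$v(t)=\frac{e^{\alpha t}}\pi\sum_{j=1}^m\chi_j\cos jt\quad(0\le t\le2\pi),\qquad v(t)=0\quad(t>2\pi).$$
Then $\hat v(\alpha\pm\mathrm ij)=\chi_j$, which equals $1$ at every pole. Hence $v$ is a steering function. By (18) and orthogonality,
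$$\|v\|_\infty\le(\log m)^{2\pi}\sqrt m,\qquad\|v\|_2^2\le(\log m)^{4\pi}m .$$
For large $m$ we have $2h\ge m$. So, for every fixed $\gamma>0$, condition (16) holds with $\delta=m^{-1/3}$ once $m$ is large. Theorem 15 gives $\limsup s_p/(2h)\le\rho$ for every $\rho>1$. Lemma 5 gives $s_p\ge2h$. ∎

Combining Lemma 5 with Theorems 12 and 16 gives our main result.

**Theorem 17.** For $p\ge2$, let $G_p$ be the supremum of $s_p^L/s_p$ over all single-input plants that satisfy Assumption 1. Then
$$\frac{p-1}6\le G_p\le p-1,\qquad G_2=1,\qquad G_3>\frac54,\qquad G_4>\frac53 .$$
If the supremum is restricted to plants with real poles, it is at most $6$ for every $p\ge2$.

**Remark 18.** Delete the imaginary parts in (19), all of which are $o(h)$, and take a controllable realization. The mean square limit does not change. However, $s_p/(2h)$ goes from $1+o(1)$ to at least $(p-1)/6$, by Theorem 12. For $p>7$, therefore, no formula for $s_p$ can depend only on the real parts of the poles.

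**Remark 19.** Theorem 16 is asymptotic, with $p$ fixed before $m\to\infty$, and we do not claim that the gap appears at moderate plant orders. The constant $6$ has not been optimized. The bounds (12) give no gap when $p$ is close to $2$. We have not determined the threshold for linear time-varying controllers.

## VII. Conclusion

We studied $p$th moment stabilization, $p\ge2$, of controllable single-input plants with unstable poles, exact state measurement and multiplicative white input noise. LTI feedback is optimal for the second moment. For higher moments, the largest factor by which other controllers can reduce the required SNR is $p-1$, up to a factor of six. A gain of this order is achieved by nonlinear sampled-data feedback on an explicit family of oscillatory plants of growing order. For real poles, the required SNR grows linearly in $p$ under every controller, and the $\mathcal H_2$ optimal gain is within a factor of six of the best possible.
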